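# Monitoring Data-aware Temporal Properties over Cyclic Schemas: One Ray Is the Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

An anticipatory monitor reports whether a temporal property holds on the trace seen so far, and whether some continuation can change the answer. Gianola, Montali and Winkler construct such monitors for quantifier-free LTLf properties over a database that continuations may extend with fresh records. Their construction terminates when the schema is acyclic. We determine how far this condition can be relaxed, for signatures with unary functions, relations of any arity and order comparisons of rational attributes, and for traces whose current database is finite.

A *ray* is an infinite path of the sort graph that starts at a monitored variable. We prove that all properties over a signature have monitors if and only if the signature has at most one ray. With two rays, a single property using only equalities has no monitor. With one ray, every fixed property can be monitored in PSPACE, and in NL if the uninterpreted relations are unary. Both bounds are attained. The quantifier-free formulas used by the existing monitors do not suffice for one ray. Moreover, there is a one-ray signature for which satisfiability is undecidable although monitoring is solvable.

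## 1 Introduction

A runtime monitor observes an execution of a system whose internals may be unknown. It is *anticipatory* if its verdict takes all possible continuations into account (Bauer et al. 2010). Gianola, Montali and Winkler (2026), henceforth GMW, study this task for finite-trace temporal properties that query a database. In their semantics a continuation may add fresh records, but it cannot alter any fact about the existing ones.

GMW give four sufficient criteria for monitors to exist. Criteria I and II require an acyclic schema, criterion III requires a locally finite theory, and criterion IV bounds the lookback of the property. A single self-referencing column can defeat all four.

**Example 1.** The marketplace of GMW has a table of tickets with a function price: Ticket → ℚ. Add a column src: Ticket → Ticket that links each resold ticket to the ticket it came from. Original tickets point to themselves. An auditing agent holds a ticket t and a price limit m. It should trace t back to its origin without meeting a price above m:

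> back := t = src(◁t) ∧ m = ◁m ∧ price(t) ≤ m,
>
> ψ := X( back U (back ∧ src(t) = t) ).

Here ◁t is the previous value of t. None of the four criteria covers ψ. We show that *every* property over the variables t and m has a monitor. If the agent holds two tickets instead, as it does in GMW, some property has none.

The reason is that a ticket variable behaves like a stack. Following src is a pop, and moving against src to a fresh resale is a push. We count these stacks by *rays*, the infinite paths of the sort graph that start at a variable.

One ray has a second source of power. The existing records can be read repeatedly, and a fresh element can be related to any subset of them. This provides a rewritable tape as long as the current database.

Our contributions concern quantifier-free properties with unary functions, relations and rational order comparisons, on traces with a finite current database.

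1. We give a monitoring algorithm for all signatures with at most one ray. For a fixed property it runs in PSPACE, and in NL if the uninterpreted relations are unary (Theorem 13).
2. Over every signature with two or more rays, some fixed property has no monitor (Theorem 14). Hence acyclicity in criteria I and II can be weakened to "at most one ray", and no further.
3. Over every signature with a ray, some property has no quantifier-free verdict formula, so the method of GMW cannot reach this boundary (Theorem 16).
4. Both complexity bounds are attained by suitable one-ray signatures. For one of them, satisfiability is undecidable (Theorems 17 and 18).

**Related work.** Earlier results tie anticipatory monitoring to satisfiability. Both problems are undecidable for the first-order logic of Bauer et al. (2013). Felli et al. (2023) prove arithmetic monitoring unsolvable by reducing satisfiability to it, and Winkler et al. (2026) build monitors from satisfiability checks. Theorem 17 separates the two problems under the semantics of GMW.

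The contrast between one pointer and two goes back to program schemes (Ianov 1960; Luckham et al. 1970), and our two-ray reduction is a counter simulation in that tradition. Alur and Černý (2010) verify list programs with data that make one pass with one pointer. They show that several pointers, or two-way traversal, cause undecidability. Our pointer may move both ways, jump, and revisit records. Mathur et al. (2019) and Deutsch et al. (2016) handle cyclic functions by restricting how a program reuses values. We place no such restriction on the property.

We use two known techniques: exploring runs by amalgamation (Bojańczyk et al. 2013), and saturating pushdown systems over homogeneous structures (Clemente and Lasota 2015). The new steps are the reduction of database extensions to stacks, and the separation of the pushdown analysis from the current database.

## 2 Preliminaries

**Syntax.** A *signature* Σ has finitely many sorts, relation symbols, constants and unary function symbols, and a finite set V of sorted variables. As in GMW, the variables belong to the signature. Every sort has equality.

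One sort may be *rat*, which denotes ℚ and comes with < and numerals. It is not an argument sort of any uninterpreted function or relation symbol.

Terms are built from constants, variables v and lookback variables ◁v. A *property* is an LTLf formula whose propositions are Σ-atoms. This is the setting of criteria I and II of GMW without acyclicity. We assume no further axioms. Ground facts, which GMW allow, are preserved by extensions and play no role.

**Semantics.** A *trace* τ = (M, α₀…αₙ) consists of a Σ-structure M with nonempty sorts and a nonempty sequence of assignments to V. At instant i, the variable v denotes αᵢ(v) and ◁v denotes αᵢ₋₁(v). Atoms containing ◁ are false at instant 0. The operators X (strong next), U, F and G have their usual meaning on finite traces. A structure is *finite* if all its sorts other than *rat* are finite.

**Monitoring.** An *extension* of τ is a trace (N, α₀…αₙαₙ₊₁…αₘ) such that M is a substructure of N. In particular, functions map elements of M to elements of M.

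**Definition 2.** If τ satisfies ψ, its *monitoring state* is PS when all extensions satisfy ψ, and CS otherwise. If τ violates ψ, its state is PV when all extensions violate ψ, and CV otherwise.

The input of a monitor is a trace over a finite structure, given by its tables. Monitoring is *solvable* for ψ if an algorithm computes the state of every such trace. Extensions may be infinite, but this makes no difference.

**Lemma 3.** *Every extension of a trace over a finite structure M can be replaced by one over a finite structure, with the same truth values for the atoms of ψ at all instants.*

*Proof.* Keep M, the assigned elements, and the values taken by subterms of ψ. Redirect into M every function value that falls outside this set. ∎

**Rays.** The *sort graph* is the directed multigraph on the sorts with one edge for each unary function symbol. We identify a finite path with the composition of its symbols.

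**Definition 4.** A *ray* is a variable together with an infinite path that starts at its sort. We write ρ(Σ) for the number of rays.

Acyclic signatures have no ray. In Example 1, the variables t and m give one ray, and two ticket variables give two.

## 3 Stacks for Properties

In Sections 3 and 4 we assume ρ(Σ) ≤ 1. We fix a property ψ and a trace τ with finite structure M and last assignment α. Proofs not given in the text are in the appendix.

Reading atoms as propositions, ψ has a deterministic automaton 𝒟 whose letters are sets of atoms (De Giacomo and Vardi 2013). Let q be the state reached on τ. The *targets* are the rejecting states if q is accepting, and the accepting states otherwise. We must decide whether some extension of τ drives 𝒟 to a target.

**Normal form.** If there is no ray, add a dummy sort with a loop and a variable. So there is exactly one ray, starting at a variable x.

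Replace each maximal ground subterm of ψ by a constant with the same value in M. Delete all other constants, and all function symbols whose argument sort is unreachable from the sorts of the variables. The deleted symbols no longer occur in ψ and can be interpreted arbitrarily on fresh elements. The verdict is therefore unchanged.

Call the sorts on the ray *node sorts* and their elements *nodes*. Each of the following holds, since its failure would produce a second ray:

- Every node sort has exactly one function symbol into a node sort. We write all these symbols as next.
- No other function symbol has a node as its result, and the other symbols form an acyclic graph.
- The variables ȳ other than x do not have node sorts.

Thus the terms of node sort in ψ are constants, nextⁱ(x) and nextⁱ(◁x). Let d ≥ 1 bound these exponents i.

**A generic structure.** Obtain Σ⁻ by deleting next and adding a unary predicate *new* on each node sort. In Σ⁻-structures we allow empty sorts and let *rat* be any linear order. Such a structure is called finite only if *rat* is finite too. Since Σ⁻ is acyclic, finitely generated Σ⁻-structures are finite, with a computable size bound.

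Obtain M⁻ from M by forgetting next, making *new* false everywhere, and keeping only the rationals that are values of functions, of constants or of α.

**Lemma 5.** *There is a Σ⁻-structure H ⊇ M⁻, with rat interpreted as ℚ, that has the following extension property.*

> (EP) *If B is a finite substructure of H and C ⊇ B is a finite Σ⁻-structure, then C embeds into H by a map fixing B.*

A node of H is *old* if it belongs to M, and *new* if it satisfies *new*. No node is both. The structure H has no function next. We record the values of that function on a stack instead.

**Definition 6.** A *stack* is an infinite sequence σ = σ(0)σ(1)… of old or new nodes, whose sorts follow the next edges, such that:

- (S1) if σ(i) is old, then σ(i+1) is its next-value in M;
- (S2) if σ(i) = σ(j) and |i−j| ≤ 2d, then σ(i+1) = σ(j+1).

The suffix σ[i] starting at position i is again a stack. By induction, the premise of (S2) implies σ[i] = σ[j]. Each old node begins exactly one stack, namely its orbit in M.

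**Definition 7.** A *stack run* is a finite sequence of triples (r, ē, σ). Here r is a state of 𝒟, the tuple ē gives values in H to ȳ, and σ is a stack whose first node has the sort of x. The run starts with q, α(ȳ) and the stack of α(x).

For consecutive triples (r, ē, σ) and (r′, ē′, σ′), read ◁ȳ, ȳ, nextⁱ(◁x) and nextⁱ(x) as ē, ē′, σ(i) and σ′(i). The set of atoms then true in H must take 𝒟 from r to r′. In addition, one of the following must hold:

- (jump) σ(i) ≠ σ′(j) for all i, j ≤ d;
- (shift) there are i, j ≤ d such that σ[i] = σ′[j], and σ(i′) ≠ σ′(j′) for all i′ < i and j′ < j.

A stack run may give the same node different successors at different places, so it need not define a function next. These conflicts can always be removed by duplicating nodes.

**Theorem 8.** *Some extension of τ drives 𝒟 to a target if and only if some stack run reaches a target.*

## 4 Monitoring Technique

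Let L = 2d+2. A *window* is a word of L nodes that satisfies the conditions of Definition 6 wherever all their indices are in range. The first L entries of a stack form its *top window*.

We simulate stack runs by a machine 𝒫 with finite control, a stack, and registers z̄ holding elements of H. It has four kinds of instruction:

- *update*: replace z̄ by any z̄′ that satisfies a given quantifier-free Σ⁻-formula γ(z̄, W, z̄′), where the top window W must have prescribed sorts;
- *pop*: replace σ by σ[1];
- *push*: replace σ by any stack aσ;
- *reset*: replace σ by any stack.

To simulate a step, 𝒫 first copies the values of ȳ and σ(0), …, σ(d) into spare registers. For a shift it pops i times and pushes j times. For a jump it pops any number of times and resets. A final update checks the sort of the top node, guesses new values for ȳ, and checks the required disequalities and a transition of 𝒟. At a target, 𝒫 may pop any number of times and *stop*.

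Initially, the control state, the registers for ȳ and the stack are those of Definition 7. The spare registers hold elements of M⁻.

By construction, 𝒫 can stop exactly when a stack run reaches a target. Because of the optional pops, we may assume that every push is matched by a pop before the next reset or the stop.

We first summarise what 𝒫 can do with new nodes. For W = a₀…a_{L−1}, write a·W for the word a a₀…a_{L−2}. Let Push(a, W) say that a is new, that its sort fits, and that a = aᵢ implies a₀ = aᵢ₊₁ for all i < 2d. If σ has top window W, then Push(a, W) holds exactly when a is new and aσ is a stack. This condition is a Σ⁻-formula and does not mention M.

**Definition 9.** The *summaries* Sum_{p,p′}(z̄, W, z̄′), for control states p and p′, are the least relations on H closed under the following rules. Here W ranges over all well-sorted words of L nodes.

1. Sum_{p,p}(z̄, W, z̄) holds.
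2. Sum_{p,p′}(z̄, W, z̄′) holds if an update from p to p′ allows (z̄, W, z̄′).
3. Sum_{p,p′}(z̄, W, z̄′) and Sum_{p′,p″}(z̄′, W, z̄″) imply Sum_{p,p″}(z̄, W, z̄″).
4. If 𝒫 has a push from p to p₁ and a pop from p₂ to p′, then Push(a, W) and Sum_{p₁,p₂}(z̄, a·W, z̄′) imply Sum_{p,p′}(z̄, W, z̄′).

The *type* of a tuple is the isomorphism class of the Σ⁻-structure it generates, with the tuple marked.

**Lemma 10.** *(1) Let σ be a stack with top window W. Then Sum_{p,p′}(z̄, W, z̄′) holds if and only if 𝒫 has a run from (p, z̄, σ) to (p′, z̄′, σ) that has no reset, has well-bracketed pushes and pops, and pushes only new nodes.*

*(2) Each summary is a finite union of types, and these types can be computed from 𝒫 alone.*

With summaries available, the search only needs the top window.

**Definition 11.** A *flat run* consists of configurations (p, z̄, W), where W is a window. It starts from the initial configuration of 𝒫 with the stack cut down to its top window. Its moves are:

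1. go to (p′, z̄′, W) if Sum_{p,p′}(z̄, W, z̄′);
2. follow a pop, replacing a₀…a_{L−1} by any window a₁…a_{L−1}b;
3. follow a push, replacing W by a window a·W with a *old*;
4. follow a reset, replacing W by any window.

**Lemma 12.** *The machine 𝒫 can stop if and only if some flat run stops.*

This gives the following procedure.

```
procedure MONITOR(ψ, τ)
1  compute 𝒟, and compute 𝒫 and its summaries for both choices of targets
2  q ← the state of 𝒟 after τ
3  flip ← whether some flat run stops
4  if q is accepting then return CS if flip, else PS
5  else return CV if flip, else PV
```

Line 1 does not depend on the trace.

**Correctness.** It remains to implement line 3.

**Theorem 13.** *If ρ(Σ) ≤ 1, then MONITOR computes the monitoring state for every property and every trace over a finite structure. For a fixed property, each of the four states can be recognised in PSPACE, and in NL if all uninterpreted relations are unary.*

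*Proof.* The answer is correct by Theorem 8 and Lemma 12.

Represent a flat configuration (p, z̄, W) by p and the structure B generated by M⁻, z̄ and W, with these tuples marked. We take B up to isomorphisms fixing M⁻. The number of elements of B outside M⁻ is bounded in terms of Σ and ψ.

To make a move, guess an extension of B generated by the next tuples z̄′ and W′. Check the move, using the computed types for summaries and the table of next in M for windows. Then discard everything not generated by M⁻, z̄′ and W′. Every flat run yields such a sequence of guesses. Conversely, (EP) realises every such sequence in H, one move at a time. There are finitely many representations, so the search is effective.

For fixed ψ, a representation has polynomial size. Savitch's theorem gives the PSPACE bound.

If the uninterpreted relations are unary, store only the marked tuples and the boundedly many elements outside M⁻. For these elements, store their predicates and function values. For the rationals among them, store their mutual order and their nearest neighbours in M⁻. This takes logarithmic space. Since NL is closed under complement, all four states are in NL. ∎

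## 5 Limits of Solvability

We now show that neither the hypothesis nor the bounds of Theorem 13 can be improved.

We use the following way to extend a finite structure. Take one nonempty path π, or two from the same sort with neither a prefix of the other, and prescribe an endpoint for each. Add a fresh element for every proper prefix, writing b for the element of the empty prefix. Interpret the function symbols so that each prefix leads from b to its element, and each full path to its endpoint. Send all other function values of fresh elements to fixed old elements, and add no relational facts. We call this *attaching* the paths. When a single cycle is attached, its endpoint may also be b itself.

For a cycle g of the sort graph, the *g-rank* of an element a is the least k with gᵏ⁺¹(a) = gᵏ(a). It is infinite if there is no such k. If g(a) ≠ a, the rank of a is the rank of g(a) plus one. Extensions preserve ranks.

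**I. Two rays.** Ranks can serve as counters. No relations, constants or arithmetic are needed.

**Theorem 14.** *If ρ(Σ) ≥ 2, there is a property, using only variables, function symbols and equality, whose set of length-one traces in state CV is complete for the recursively enumerable sets.*

*Proof (idea).* Each ray carries one counter of a universal two-counter machine. The input is a rank in the given database. There may be no spare variable for the control state, so each instruction is announced by the length of a pause. Appendix C gives the proof. ∎

Together with Theorem 13, this gives the classification.

**Corollary 15.** *On traces over finite structures, monitoring is solvable for all properties over Σ if and only if ρ(Σ) ≤ 1.*

**II. Quantifier-free monitors.** The monitors of GMW evaluate, on the last assignment, a quantifier-free formula attached to the current automaton state. Monitors of this form fail already at the first ray.

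**Theorem 16.** *If ρ(Σ) ≥ 1, there is a property for which no quantifier-free formula defines the length-one traces in state CV.*

*Proof.* Take a ray starting at v. Let π be a nonempty prefix of it that ends on a cycle g, and put u = π(v) and ◁u = π(◁v). Consider

> X( (u = g(◁u)) U (u = g(◁u) ∧ u = ◁u) ).

Attaching π lets us give u any value. Hence a length-one trace is in state CV exactly when u has finite g-rank.

Let φ be quantifier-free with term depth at most k. Extend one finite structure in two ways, by attaching either g or gg as a loop at a fresh element b. In both cases, attach the path consisting of π followed by k copies of g, with endpoint b, and assign its first element to v. Make all other choices identically.

Terms of depth at most k do not reach b, so φ has the same value in both traces. The rank of u is finite in the first and infinite in the second. ∎

All atoms of this property are false at instant 0, so the automaton state cannot distinguish the two traces either. The property also explains why the current database must be finite. If its functions were given by programs on an infinite domain, finiteness of the rank would be undecidable.

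**III. Monitoring versus satisfiability.** A property is *satisfiable* if some trace satisfies it.

**Theorem 17.** *There is a one-ray signature, without arithmetic and with relations of arity at most two, such that:*

1. *for some fixed property, recognising the state CV is PSPACE-complete;*
2. *satisfiability of properties is undecidable, over finite as well as arbitrary structures.*

*Proof (idea).* The records reachable from a constant form a tape. Each fresh element of a second sort stores a machine configuration in its relations to these records. In monitoring, the tape is given and no extension can lengthen it. In satisfiability, it may have any length. Appendix C gives the proof. ∎

**IV. Unary relations.** The NL bound is attained even without relation symbols.

**Theorem 18.** *Some property over a one-ray signature without uninterpreted relations has an NL-complete set of traces in state CV.*

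*Proof.* Use functions f: A → A and from, to: A → D, a constant goal of sort D, and variables x of sort A and y of sort D. Take

> X( G( x = f(◁x) ∧ (y = ◁y ∨ (◁y = from(x) ∧ y = to(x))) ) ∧ F(y = goal) ).

Given a directed graph with at least one edge, let D be its vertices and A its edges, arranged in a single f-cycle. In a satisfying extension, x goes round this cycle while y waits or follows the current edge. So a length-one trace is in state CV exactly when goal is reachable from the value of y. Membership in NL follows from Theorem 13. ∎

## 6 Conclusions

For quantifier-free properties with unary functions, relations and rational order, monitored over a finite current database, acyclicity can be relaxed to one ray and no further. At one ray, monitors need recursion over the database and can require polynomial space. They exist even where satisfiability is undecidable.

The classification concerns all properties over a signature. It leaves room for criteria that restrict the property or add axioms, such as criteria III and IV of GMW. We have not determined the combined complexity, nor treated integer attributes or functions of higher arity.

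## A Stacks

**Proof of Lemma 5.** Two Σ⁻-structures that intersect in a common substructure can be amalgamated on their union. The functions are unary, so they are already total there. Make the uninterpreted relations false on mixed tuples, and extend the two orders to one linear order.

Starting from M⁻, amalgamate in turn every finite extension of every finite substructure obtained so far. Up to isomorphism there are countably many such tasks, so the union is a countable structure with (EP). By (EP), its order is dense and has no endpoints. It is therefore isomorphic to ℚ by a map fixing the finitely many rationals of M⁻. ∎

**Proof of Theorem 8.** (⇒) By Lemma 3, assume that the extension has a finite structure N. Forget next, mark the nodes outside M as new, and keep only the finitely many rationals in use. By (EP), we may regard the result as a substructure of H containing M⁻.

At each instant, take as stack the orbit of x under next in N. Orbits satisfy (S1) and (S2), and all atoms keep their truth values. If a step is not a jump, choose i, j ≤ d with σ(i) = σ′(j) and i+j minimal. Then σ[i] and σ′[j] are the same orbit, so the step is a shift.

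(⇐) Define a structure N whose nodes are *the stacks themselves*, each having the sort of its first entry. Its other elements are the non-node elements of H. Let h: N → H send a stack to its first entry and fix everything else. Interpret the symbols as follows:

- next(σ) is σ[1];
- any other function f sends a to the value of f at h(a) in H, which is not a node;
- an uninterpreted relation holds of a tuple if it holds of its h-image in H;
- a constant of node sort denotes the unique stack of its value in M, and other constants keep their values.

Identifying each old node with its stack makes M a substructure of N.

Given a stack run, assign σ to x and ē to ȳ at each step. The map h sends the value of each term of ψ in N to its value in the stack run. Hence all atoms keep their truth values, except possibly equalities between nodes. For these we must show that two compared stacks with the same first entry are equal.

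If one of them is a constant, this follows from (S1). If both are among σ[0], …, σ[d], or both among σ′[0], …, σ′[d], it follows from (S2).

Finally, suppose σ(i′) = σ′(j′) with i′, j′ ≤ d. The step is then a shift, say with parameters i and j, and we have j′ ≥ j or i′ ≥ i. If j′ ≥ j, then σ′[j′] = σ[i+j′−j]. The positions i′ and i+j′−j lie between 0 and 2d and carry the same node of σ. By (S2), σ[i′] = σ[i+j′−j] = σ′[j′]. The case i′ ≥ i is symmetric.

Thus the extension over N makes 𝒟 take the same transitions as the stack run. ∎

## B Monitoring Technique

**Proof of Lemma 10.** (1) A well-bracketed run without resets is empty, a single update, a concatenation of shorter such runs, or such a run enclosed by a push and its pop. These cases are the four rules of Definition 9. In the last case, Push(a, W) says exactly that a is a new node that may be pushed, and the resulting top window is a·W. One direction follows by induction on runs and the other by induction on derivations.

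(2) Tuples of given sorts have finitely many types, and these can be listed. Quantifier-free conditions depend only on types.

Let T be a set of types of tuples (ū, v̄). By (EP), a tuple ū of H has some v̄ with the type of (ū, v̄) in T exactly when the type of ū is the restriction of a member of T. So each rule acts on sets of types by a computable operation that refers to neither H nor M. Apply the rules until no type is added. ∎

**Proof of Lemma 12.** We use three facts about windows.

*(a) An infinite sequence is a stack if and only if all its factors of length L are windows.* Each condition of Definition 6 concerns at most L consecutive positions.

*(b) A window or stack that begins with an old node is determined by that node.* This follows from (S1).

*(c) Every window is the top window of a stack.* Extend it one node at a time, as follows. Let a be the current last node.

- If a is old, append its next-value in M.
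- If a is new and also occurs in the preceding 2d positions, append the node that follows that occurrence. By (S2), the choice of occurrence does not matter.
- Otherwise append any old node of the right sort.

Each step preserves all conditions whose indices are in range.

(⇒) Take a stopping run in which every push is matched before the next reset or the stop. By (S1), an old node cannot be pushed onto a new one. So between the push of a new node and its matching pop, only new nodes are pushed. By Lemma 10, each outermost segment of this kind is a summary move. The remaining instructions are updates, pops, pushes of old nodes and resets. Passing to top windows gives a flat run.

(⇐) We claim that any sequence of flat moves without resets, starting at (p, z̄, W), can be executed by 𝒫 from (p, z̄, σ) for some stack σ with top window W. We use induction on its length. The empty sequence is covered by (c). Otherwise, let σ′ be the stack obtained for the sequence without its first move.

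- If the first move is a summary, take σ = σ′ and apply Lemma 10.
- If it is a pop from W = a₀…a_{L−1}, take σ = a₀σ′. This is a stack by (a), and its top window is W.
- If it pushes an old node, take σ = σ′[1]. Both σ and W begin with the same old node, so W is the top window of σ by (b).

Now cut a stopping flat run at its resets and apply the claim to each piece. A reset can install whichever stack the next piece needs. The first piece begins with the old node α(x), so by (b) its stack is the initial stack of 𝒫. ∎

## C Lower Bounds

**Proof of Theorem 14.** The traces in state CV are recursively enumerable by Lemma 3. We prove hardness.

*Counters.* Take two distinct rays, starting at variables v₁ and v₂. Each visits some sort infinitely often. So we can choose nonempty prefixes π₁ and π₂ that end on cycles g₁ and g₂. If v₁ = v₂, choose both to extend past the first difference between the rays. Then neither is a prefix of the other.

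Put uᵢ = πᵢ(vᵢ) and ◁uᵢ = πᵢ(◁vᵢ). Counter i is the gᵢ-rank of uᵢ. Define

> zeroᵢ := gᵢ(◁uᵢ) = ◁uᵢ,
>
> Δᵢ(0) := uᵢ = ◁uᵢ,
>
> Δᵢ(+1) := gᵢ(uᵢ) = ◁uᵢ ∧ uᵢ ≠ ◁uᵢ,
>
> Δᵢ(−1) := uᵢ = gᵢ(◁uᵢ) ∧ uᵢ ≠ ◁uᵢ.

The formula zeroᵢ says that the previous rank is 0. If the previous rank is finite, Δᵢ(e) implies that it changes by e.

*The machine.* By Minsky (1967), there is a two-counter machine for which the set of n such that it halts from counter values (n, 0) is complete for the recursively enumerable sets. Let r₀ be its initial state, distinct from the halting state.

Each transition has a source, a destination, zero and nonzero tests, and an effect (e₁, e₂) ∈ {−1, 0, 1}². It decrements only nonzero counters. We may assume that no effect is (0, 0), by replacing such a transition with an increment followed by a decrement. Number the transitions from 1.

*The property.* Let doₖ be the conjunction of the tests of transition k with Δ₁(e₁) ∧ Δ₂(e₂). Put

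> idle := Δ₁(0) ∧ Δ₂(0),
>
> blockₖ := idle ∧ X idle ∧ … ∧ Xᵏ⁻¹ idle ∧ Xᵏ doₖ.

Since doₖ contradicts idle, at most one blockₖ holds at any instant. If transition k enters the halting state, let contₖ be ⊤. Otherwise let contₖ be Xᵏ⁺¹ ⋁ⱼ blockⱼ, where j ranges over the transitions leaving the destination of k. The property is

> ψ := X( ⋁_{k leaves r₀} (blockₖ ∧ contₖ) ∧ G ⋀ₖ ((¬idle ∧ X blockₖ) → X contₖ) ).

*The traces.* Start from any finite structure. Attaching g₁ and g₂ as loops gives elements of rank 0. Attaching gᵢ with endpoint a gives an element whose rank exceeds that of a by one. Attaching π₁ and π₂ gives an assignment with any prescribed values of u₁ and u₂. So we can compute a length-one trace τₙ with counter values (n, 0). It violates ψ, because X is strong.

*Correctness.* Suppose an extension of τₙ satisfies ψ. Then blockₖ ∧ contₖ holds at instant 1 for some transition k leaving r₀.

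Assume that blockₖ ∧ contₖ holds at an instant t and that k does not halt. Then blockⱼ holds at t+k+1 for some transition j that may follow k. Instant t+k is not idle, so contⱼ also holds at t+k+1.

These consecutive blocks describe a computation of the machine from (n, 0). The trace is finite, so the computation halts.

Conversely, suppose the machine halts. For each transition k of its computation, repeat the current assignment k times and then perform the effect of k. To increment, attach gᵢ to the current value of uᵢ. To decrement, apply gᵢ to that value. Then attach π₁ and π₂ to obtain the new assignment.

After instant 0, the non-idle instants are exactly the ends of the blocks. Hence the resulting extension satisfies ψ. So τₙ is in state CV exactly when the machine halts from (n, 0). ∎

**Proof of Theorem 17.** Fix a deterministic one-tape Turing machine that never moves left of its first cell. Choose it so that, depending on the first input bit, it either decides QBF in polynomial space or semi-decides the halting problem.

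Write a configuration on n cells as a word over a finite alphabet Γ, with the state attached to the scanned cell. Surround it by border symbols # ∉ Γ. A local rule δ(β, γ, η) ∈ Γ gives the next content of a cell γ with neighbours β and η. A head that steps onto a border disappears.

*The signature.* There are sorts A and D, a function f: A → A, a constant c of sort A, a unary relation B on A, and relations R_γ ⊆ D × A for γ ∈ Γ. The variables are x of sort A and y, z of sort D. This signature has one ray.

*The property.* Define the mutually exclusive formulas

> cell_#(v, a) := B(a),
>
> cell_γ(v, a) := ¬B(a) ∧ R_γ(v, a) ∧ ⋀_{γ′≠γ} ¬R_{γ′}(v, a) for γ ∈ Γ.

In the following, γ ranges over Γ, and β and η range over Γ ∪ {#}:

> last := B(f²(x)), and ◁last := B(f²(◁x)),
>
> move := (¬◁last ∧ x = f(◁x) ∧ y = ◁y ∧ z = ◁z) ∨ (◁last ∧ x = c ∧ y = ◁z),
>
> rule := ⋁_{β,γ,η} ( cell_β(y, x) ∧ cell_γ(y, f(x)) ∧ cell_η(y, f²(x)) ∧ cell_{δ(β,γ,η)}(z, f(x)) ),
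>
> acc := ⋁_{γ accepting} cell_γ(y, f(x)),
>
> ψ := B(c) ∧ last ∧ X( G(move ∧ rule) ∧ F acc ).

*Sweeps.* In a trace satisfying ψ, cut the instants after every occurrence of last. Call the pieces after instant 0 *sweeps*. In each sweep, y and z are constant and x runs through c, f(c), f²(c), and so on.

Suppose n ≥ 1 is least with B(fⁿ⁺¹(c)). Then every completed sweep has n instants. The *row* of an element e of sort D is the word described by the cell formulas at (e, f(c)), …, (e, fⁿ(c)).

In a completed sweep, rule makes the row of z the successor of the row of y. The next sweep takes this z as its y. So if the first row of y is a configuration u, the later rows are the later configurations. Since acc holds at some instant, the machine accepts from u within n cells.

*Part 1.* For a configuration u of length n, define a length-one trace τᵤ as follows:

- A is a path c = a₀ → a₁ → … → aₙ₊₁, with f(aₙ₊₁) = aₙ₊₁;
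- B = {a₀, aₙ₊₁};
- D has a single element e, whose row is u;
- x = aₙ₋₁ and y = z = e.

This trace violates ψ. Extensions preserve the path, its borders and the row of e. Hence a satisfying extension exists only if the machine accepts from u within n cells.

Conversely, suppose it does. Add a fresh element of sort D for each later configuration, up to one step beyond acceptance, with that configuration as its row. Every added fact involves a fresh element, so this is an extension. Performing the sweeps satisfies ψ.

Thus τᵤ is in state CV exactly when the machine accepts from u within n cells. Padding initial configurations to polynomial length reduces QBF to this problem. Membership in PSPACE follows from Theorem 13.

*Part 2.* Let w₀…wₖ₋₁ be the initial configuration for an input w. Let blank be cell_□(y, f(x)), where □ is the blank symbol. Put

> init_w := ⋀_{i<k} Xⁱ( cell_{wᵢ}(y, f(x)) ∧ ¬last ) ∧ Xᵏ( blank U (blank ∧ last) ).

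In any trace satisfying ψ ∧ X init_w, the first sweep is completed, and its row of y is the initial configuration padded with blanks. So the machine accepts w.

Conversely, if the machine accepts w, pad its initial configuration to a word u that is long enough and ends in a blank. The finite extension of τᵤ from Part 1 then satisfies ψ ∧ X init_w. The halting problem therefore reduces to satisfiability, over finite as well as arbitrary structures. ∎
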